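# Output-scheduled static feedback for generic rational LPV systems: $O(r)$ inputs and outputs suffice under any bounds on the parameter derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous-time linear parameter-varying (LPV) plants of order $n$ that depend rationally on $r$ measured parameters. We prove that a generic plant with $m$ inputs, $2r+9\le m\le n$, and at least $r+8$ outputs is globally exponentially stabilized by a memoryless, time-invariant, globally Lipschitz output feedback. The first $2n$ derivatives of the parameters must obey a bound that is known at the design stage. This bound can be arbitrarily large, and no derivative is measured. The gain is a polynomial in the parameters and in a fixed bounded function of the output. It comes with a strict QSR-dissipativity certificate and gives a finite $\mathcal L_2$-gain. The required numbers of inputs and outputs do not depend on $n$, and neither can be lowered to $r$. Examples show that the derivative bound cannot be removed, and that genericity cannot be replaced by stabilizability through dynamic feedback. The result is an existence theorem and gives no estimate of the size or degree of the gain.

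## I. Introduction

Static output feedback (SOF) is the simplest control structure, but linear SOF has severe limits. Deciding whether a stabilizing gain exists is NP-hard [1], [2]. Moreover, generic time-invariant plants with $n$ states, $m$ inputs and $p$ outputs can have such a gain only if $mp\ge n$ [3]. The usual remedies add something to the controller, such as a clock [4], [5], a discrete state [6] or delayed measurements [7].

For LPV plants, it is natural to let the gain depend on the measured parameter $\rho$. Viana, Madeira and Alves Lima [8] designed such gain-scheduled SOF (GS-SOF) for plants with rational parameter dependence. Their sufficient linear matrix inequalities combine a quadratic storage function with a scheduled QSR supply rate, building on Madeira's link between SOF and dissipativity [9]. However, a law $u=K(\rho)y$ must stabilize every frozen plant, so it inherits the restriction $mp\ge n$. For *state* feedback of discrete-time switched systems, nonlinear static laws are as powerful as controllers with memory [10]. The output feedback case is left there for future work.

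This paper keeps the structure $u=-R^{-1}S^\top y$ of [8], with constant $R$ and scheduled $Q$ and $S$. It adds scheduling variables computed from the present output, and it allows nonquadratic storage functions. The restriction on the plant order then disappears, even when the parameter varies much faster than the plant. Theorem 1 proves stabilizability, for any prescribed bound on $2n$ parameter derivatives, under rank and observability conditions. Theorem 2 shows that these conditions are generic if $n\ge m\ge 2r+9$ and $r+8$ outputs are used. We know of no earlier stabilization theorem for generic LPV plants by a static law with channel counts independent of $n$.

The proof first builds a nonlinear controller with five states, whatever the value of $n$. It then stores these states in seven outputs of the plant itself. Several ingredients are classical. Reading and writing a state through shaped pulses follows generalized hold functions [5] and the time-varying rank tests of [11]. The event that starts the pulses is suggested by cross-sections of flows without equilibria [12]. The storage step uses Nash's twisting construction [13]. The genericity argument is in the spirit of Gauthier and Kupka's theorem on systems with more outputs than inputs [14].

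Section II gives the setting and a robustness lemma. Section III proves the stabilization and genericity theorems. Section IV treats disturbances, Section V examines the hypotheses through examples, and Section VI concludes.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_2$ is the $\mathcal L_2$ norm, $H^+$ is the pseudoinverse of $H$, and $\mathbf e_i$ is a coordinate vector. For real $a$, we write $[a]=\min\{1,\max\{0,a\}\}$ and $a_\pm=\max\{\pm a,0\}$. We fix $\Lambda=\mathrm e^{2\pi}$. A *bump* on an interval is a smooth nonnegative function with integral one and compact support in the interior of that interval.

## II. Preliminaries

### A. LPV systems

The plant is
$$\dot x=A(\rho)x+B(\rho)u,\qquad y=C(\rho)x, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $n,p>7$. The matrices are rational and have no poles on a compact convex polytope $\Omega\subset\mathbb R^r$.

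For $\nu>0$, let $\mathcal P_\nu$ be the set of $C^{2n-1}$ functions $\rho:[0,\infty)\to\Omega$ such that $\rho^{(2n-1)}$ is Lipschitz and
$$|\rho^{(j)}|\le\nu\quad\text{almost everywhere},\qquad j=1,\dots,2n .$$
This set is compact in $C^{2n-1}_{\rm loc}$ and invariant under time shifts. We write $\bar\rho=(\rho,\dots,\rho^{(2n-1)})$.

**Definition 1.** A triple $(\mathcal A,\mathcal B,\mathcal C)$ of rational matrices, with $\mathcal A$ of size $n$, is *uniformly strongly observable* if the following holds for all smooth curves $\rho,x,u$ near $t=0$ with $\rho(0)\in\Omega$ and $\dot x=\mathcal A(\rho)x+\mathcal B(\rho)u$. If $\mathcal C(\rho)x$ and its first $n-1$ derivatives vanish at $t=0$, then $x(0)=0$.

Split the output into $y_1=C_1x\in\mathbb R^7$ and $y_2=C_2x\in\mathbb R^{p-7}$.

**Assumption 1.**

(i) $C_1B$ has rank 7 on $\Omega$. We set $F=(C_1B)^+$.

(ii) $(A,BF,C)$ and $(-A^\top,C_1^\top,B^\top)$ are uniformly strongly observable.

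(iii) $\begin{bmatrix}A-sI&B\\ C&0\end{bmatrix}$ has full row rank for all $\rho\in\Omega$ and all real $s\ge0$.

### B. Output-scheduled gains

For $y\ne0$, define
$$\vartheta(y)=\big(y/|y|,\ \cos\ln|y|,\ \sin\ln|y|\big).$$
We use control laws
$$u=K(\rho,\vartheta(y))\,y, \tag{2}$$
where $K$ is a matrix polynomial and $u=0$ at $y=0$. The map $\vartheta$ is bounded and does not depend on the plant.

A continuous map $k$ of a vector $x$ and of parameters in a compact set is called *self-similar* if $k(\Lambda x)=\Lambda k(x)$ and $k$ is globally Lipschitz in $x$, uniformly in the parameters. By scaling, it is enough to check local Lipschitz continuity away from $x=0$. In particular, (2) is self-similar in $y$.

### C. Dissipativity

**Definition 2.** Plant (1) is *strictly QSR-dissipative on $\mathcal P_\nu$* if there are $c\ge1$ and a function $V(x,\bar\rho)$, with $|x|^2/c\le V\le c|x|^2$, such that
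$$V\big|_{t_1}^{t_2}+\frac12\int_{t_1}^{t_2}|x|^2dt\le\int_{t_1}^{t_2}\big(y^\top Qy+2y^\top Su+u^\top Ru\big)dt \tag{3}$$
along all trajectories with $\rho\in\mathcal P_\nu$. Here $Q$ and $S$ may depend on $(\rho,\vartheta(y))$.

The next lemma is a standard converse Lyapunov argument adapted to this setting.

**Lemma 1.** *Let $\mathcal F(\rho,\dot\rho,x)$ be self-similar in $x$. Suppose that all solutions of $\dot x=\mathcal F$ with $\rho\in\mathcal P_\nu$ tend to zero. Then they decay exponentially, uniformly in $\rho$. Moreover, there are $c\ge 1$ and $V(x,\bar\rho)$, with $|x|^2/c\le V\le c|x|^2$, such that*
$$V\big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}\big(-|x|^2+c|x|\,|\dot x-\mathcal F|\big)dt \tag{4}$$
*for every $\rho\in\mathcal P_\nu$ and every absolutely continuous curve $x$. In particular, all curves with $|\dot x-\mathcal F|\le|x|/(2c)$ satisfy one common exponential decay estimate.*

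*Proof.* Write $\phi_t(x,\rho)$ for the solution. Each pair $(\rho,x)$ with $1\le|x|\le\Lambda$ has a neighborhood on which $|\phi_t|<|x|/2$ at a common time $t>0$. A finite subcover, scaling and shift invariance give $|\phi_t|\le M\mathrm e^{-2at}|x|$ for some $M,a>0$.

Let $V_0(x,\bar\rho)$ be the supremum of $\mathrm e^{2at}|\phi_t|^2$ over $t\ge0$ and over the signals in $\mathcal P_\nu$ with initial value $\bar\rho$. Then $|x|^2\le V_0\le M^2|x|^2$, and only a fixed bounded range of $t$ matters. Gronwall's inequality therefore gives
$$|V_0(x,\bar\rho)-V_0(x',\bar\rho)|\le c_0(|x|+|x'|)|x-x'|.$$

Signals can be concatenated where their values of $\bar\rho$ agree. Hence, along a solution, $V_0$ decreases by at least $(1-\mathrm e^{-2ah})|x|^2$ in time $h$. An arbitrary curve departs from the solution through $x(t)$ by at most $\mathrm e^{Lh}\int_t^{t+h}|\dot x-\mathcal F|$ in that time, where $L$ is the Lipschitz constant. Summing over a partition and letting $h\to0$ proves (4) for $V=V_0/(2a)$.

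Under the last hypothesis, $V$ is nonincreasing and $(1+\frac1{2c})V(t+1)\le V(t)$. ∎

## III. GS-SOF Stabilization

**Theorem 1.** *Let Assumption 1 hold. For every $\nu>0$ there are a matrix polynomial $K$ and constants $M,\alpha>0$ such that all solutions of (1), (2) with $\rho\in\mathcal P_\nu$ satisfy*
$$|x(t)|\le M\mathrm e^{-\alpha t}|x(0)|.$$
*Moreover, (1) is strictly QSR-dissipative on $\mathcal P_\nu$ with a constant $R\succ0$ and polynomials $Q,S$ such that $K=-R^{-1}S^\top$ and $Q=SR^{-1}S^\top$.*

We fix $\nu$ and prepare the proof with three lemmas.

### A. A reduced plant

Since $\Omega$ is convex, $\ker C_1(\rho)$ has a smooth basis $Z(\rho)$. Define $\Pi(\rho)$ by $\Pi Z=I$ and $\Pi BF=0$, and put
$$z=\Pi x,\qquad w=y_2-C_2BFy_1,\qquad u=Fu_1+(I-FC_1B)v .$$
Then $x=Zz+BFy_1$, and (1) becomes
$$\dot z=A_0z+B_0v+d_0,\qquad \dot y_1=u_1+d_1,\qquad w=C_0z, \tag{5}$$
where
$$A_0=(\dot\Pi+\Pi A)Z,\qquad B_0=\Pi B,\qquad C_0=C_2Z,$$
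$$d_0=(\dot\Pi+\Pi A)BFy_1,\qquad d_1=(\dot C_1+C_1A)x .$$
The *reduced plant* is $\dot z=A_0z+B_0v$, $w=C_0z$. Its order is $n_0=n-7$.

**Lemma 2.** *(a) There are smooth matrix functions $O_j,O_j'$ of $(\rho,\dots,\rho^{(n-1)})$ such that the solutions of $\dot z=A_0z$ and of $\dot\psi=-A_0^\top\psi$ satisfy*
$$z=\sum_{j<n}O_j\,(C_0z)^{(j)},\qquad \psi=\sum_{j<n}O_j'\,(B_0^\top\psi)^{(j)}.$$
*(b) For constant $\rho$ and real $s\ge0$, the matrix $\begin{bmatrix}A_0-sI&B_0\\ C_0&0\end{bmatrix}$ has full row rank.*

*Proof.* If $\dot z=A_0z$, then $x=Zz$ satisfies $\Pi(\dot x-Ax)=0$. Thus $\dot x-Ax$ lies in the range of $BF$, and $Cx=(0,C_0z)$. By Assumption 1(ii), the linear map $z\mapsto((C_0z)^{(j)})_{j<n}$ is injective. Its matrix depends smoothly on $(\rho,\dots,\rho^{(n-1)})$, and its pseudoinverse provides the $O_j$.

Similarly, $x'=\Pi^\top\psi$ satisfies $Z^\top(\dot x'+A^\top x')=0$ and $B^\top x'=B_0^\top\psi$. Since $\ker Z^\top$ is the range of $C_1^\top$, the second triple in (ii) provides the $O_j'$.

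A left null vector $(\psi,\psi_2)$ of the matrix in (b) gives a left null vector $(\Pi^\top\psi,\psi_1,\psi_2)$ of the matrix in (iii), for a suitable $\psi_1$. It must therefore vanish. ∎

### B. A controller of order five

**Lemma 3.** *There are self-similar maps $f,h$ of $(\eta,w)$, with $\eta\in\mathbb R^5$, such that all solutions of*
$$\dot z=A_0z+B_0h(\rho,\eta,w),\qquad \dot\eta=f(\rho,\eta,w),\qquad w=C_0z \tag{6}$$
*with $\rho\in\mathcal P_\nu$ tend to zero. These maps do not depend on derivatives of $\rho$.*

The controller uses a clock to run a short pulse sequence that multiplies the state by a small scalar. A continuous clock has states from which it does not start. We therefore first arrange that every nondecaying trajectory produces a measurable event, and use that event to reset and start the clock.

*Proof.* **Step 1: a base loop.** For constant $\rho$, the pair $(A_0,C_0)$ is observable by Lemma 2(a). The filter Riccati equation gives a smooth $H(\rho)$ for which $A_H=A_0(\rho,0)+HC_0$ is Hurwitz. For $s\ge0$, set
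$$M_s=I+C_0(sI-A_H)^{-1}H,\qquad N_s=C_0(sI-A_H)^{-1}B_0 .$$
If $sz=A_0(\rho,0)z+B_0v$, then $M_sw=N_sv$. By Lemma 2(b), $N_s$ has full row rank. Choose $s_0$ so that $\|M_s-I\|<1$ for all $s\ge s_0$ and all $\rho$, and define
$$K_0(\rho,s)=[s_0+1-s]\,N_s^+(M_s-I).$$
The matrix $M_s-N_sK_0$ equals $I$ for $s\le s_0$, and it is a convex combination of $I$ and $M_s$ otherwise. It is therefore always invertible.

The base controller has one scalar state $\xi$:
$$\dot\xi=f_0:=-\xi+|w|,\qquad v=h_0:=K_0\big(\rho,(|w|/\xi-1)_+\big)w,$$
with $h_0=0$ for $\xi\le0$. Both maps are positively homogeneous and globally Lipschitz in $\omega=(\xi,w)$. Put $X=(z,\xi)$, and let $\theta=(\rho,\omega/|\omega|)$ where $\omega\neq0$. Choose $L_0$ so that $|\dot X|\le L_0|X|$, also when $f_0$ and $h_0$ are multiplied by a number in $[0,1]$.

*Every base solution either tends to zero or has a time $t_0>0$ with $\omega(t_0)\neq0$ and $\dot\theta(t_0)\ne0$.*

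To prove this, suppose there is no such time. If $\omega\equiv0$, then $v\equiv0$, and $X\equiv0$ by Lemma 2(a). Otherwise, take a maximal open interval on which $\omega\ne0$. There, $\rho$ and the direction of $\omega$ are constant. The equation for $\xi$ shows that $\xi\ne0$ and that $\dot\omega=s\omega$ with the constant $s=|w|/\xi-1$. So the interval is all of $(0,\infty)$, and $\dot v=sv$.

The function $\dot z-sz$ then solves the unforced reduced plant with zero output, so $\dot z=sz$. If $s\ge0$, we get $w\ne0$ and $(M_s-N_sK_0)w=0$, which is impossible. Thus $s<0$ and $X\to0$.

**Step 2: a trigger signal.** Consider base solutions with $\rho\in\mathcal P_\nu$ and $|X(0)|=1$. We claim that there is one smooth function $g$ such that each of them either reaches $|X|<1/4$ or has $\frac d{dt}g(\theta)\ne0$ at a positive time with $\omega\neq0$.

Try $g_j(\theta)=\sum_i3^{-i}\sin(j\theta_i)$, and suppose it fails for every integer $j$. A subsequence of the failing solutions converges in $C^1_{\rm loc}$ to a solution with $|X|\ge1/4$ at all times. By Step 1, this limit has a time $t_0$ with $\omega(t_0)\ne0$ and $\dot\theta(t_0)\ne0$. Evaluate the $j$th solution at $t_0+t/j$, and pass to a further subsequence on which the phases at $t_0$ converge modulo $2\pi$. It follows that
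$$\sum_i3^{-i}\sin\big(\varphi_i+\dot\theta_i(t_0)t\big)$$
is constant in $t$ for some phases $\varphi_i$. Let $i$ be the first index with $\dot\theta_i(t_0)\ne0$. The amplitude at frequency $|\dot\theta_i(t_0)|$ is at least $3^{-i}-\sum_{l>i}3^{-l}>0$. This contradiction proves the claim.

By compactness, there are $c,T>0$ such that each of these solutions satisfies one of the following:

- **(A)** $|X(t)|<1/4$ for some $t\in[c,T]$.
- **(B)** On an interval $I\subset[0,T]$ of length $c$, we have $|\omega|\ge c$ and $c\le|\frac d{dt}g(\theta)|\le1/c$.

Let $N_1=4\pi/c^2$ and $\Sigma(\theta)=\sin(N_1g(\theta))$. Define the trigger
$$\sigma_0(\theta)=[3\Sigma-1]-[-3\Sigma-1].$$
In case (B), $\Sigma$ increases monotonically from $-1$ to $1$ on a subinterval of $I$. Let $t_1<\dots<t_5$ be the times at which it equals $-1,-\frac34,0,\frac34,1$. Both $t_2-t_1$ and $t_5-t_4$ are at least $\Delta=c/(4N_1)$. The signal $\sigma=\sigma_0(\theta)$ satisfies
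$$\sigma=-1\ \text{on }[t_1,t_2],\quad \sigma\le0\ \text{on }[t_2,t_3],\quad \sigma\ge0\ \text{on }[t_3,t_4],\quad \sigma=1\ \text{on }[t_4,t_5]. \tag{7}$$
This pattern survives any perturbation of $\Sigma$ of size at most $1/12$.

**Step 3: the clock.** Let $\mathcal R=\{\zeta\in\mathbb C:|\zeta|\ge3,\ \operatorname{Im}\zeta\ge0\}$ and $\gamma(\zeta)=[\operatorname{dist}(\zeta,\mathcal R)]$. For a measurable input $\sigma(t)\in[-1,1]$, consider
$$\dot\zeta=\lambda\Big\{\big(\mathrm i[|\zeta|-2]-[|\zeta|-7]\big)\zeta+\gamma(\zeta)\big(\sigma_-(1-\zeta)+\sigma_+[7-|\zeta|]\zeta\big)\Big\} \tag{8}$$
on the invariant disc $|\zeta|\le8$. In $\mathcal R$ the input has no effect, the angular speed is $\lambda$, and $\min\{|\zeta|,7\}$ is constant. In particular, no solution stays in $\mathcal R$ forever.

For $\sigma=-1$ and $|\zeta|\ge2$, the radius is nonincreasing, and it decreases strictly outside $\mathcal R$. By LaSalle's principle, each solution enters $|\zeta|<2$, where $\dot\zeta=\lambda(1-\zeta)$. It then enters the disc $|\zeta-1|<1/2$, which is invariant as long as $\sigma\le0$.

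For $\sigma\ge0$, the regions $|\zeta|\ge1/2$ and $|\zeta|>6$ are invariant. For $\sigma=1$, LaSalle's principle shows that each solution in the first region enters the second.

By compactness, both entrance times are at most $\Delta_0/\lambda$, with an absolute constant $\Delta_0$. Fix $\lambda\ge1$ such that $\lambda\Delta\ge\Delta_0+4\pi$. Then, *from every initial state, the pattern (7) produces two full turns of $\zeta$ with $|\zeta|>6$ during $[t_4,t_5]$.*

**Step 4: the pulse sequence.** Let $a_0=\mathrm e^{-L_0T}/4$, and let $\tau\in(0,1/\lambda)$ be a small number to be fixed in Step 5. The constants in the estimates $O(\tau)$ below do not depend on $\tau$.

Divide a window of length $\tau$ into $4n_0+1$ subintervals. For a bump $\beta$ on one of them, set
$$W=\sum_{j<n}\Big(-\frac d{dt}\Big)^j(\beta\,\mathbf e_i^\top O_j),\qquad U^\top=\sum_{j<n}\Big(-\frac d{dt}\Big)^j(\beta\,\mathbf e_i^\top O_j').$$
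These gains are continuous functions of time and $\bar\rho$. Integration by parts in Lemma 2(a) gives two operations, each with a bounded real strength $k$.

- *Read.* With $v=0$ and $\dot\xi=kWw$, the state $\xi$ increases by $k\int\beta z_i$. Up to $O(\tau)|X|$, this is the shear $\xi\mapsto\xi+kz_i$.
- *Write.* With $\dot\xi=0$ and $v=kU\xi$, the effect on the final value of $z$ is that of the forcing term $k\xi\beta\mathbf e_i$. Indeed, the two forcing terms have the same integral against every adjoint solution. Up to $O(\tau)|X|$, this is the shear $z_i\mapsto z_i+k\xi$.

Take $a\in[a_0,1]$ and $a'\in[0,1]$, with $a'=1$ or $a=1$. For each $i=1,\dots,n_0$, perform in order
$$\text{read }a',\qquad \text{write }a-1,\qquad \text{read }-a'/a,\qquad \text{write }a(1-a).$$
If $a'=1$, the four shears send $(z_i,\xi)$ to $(az_i,\xi/a)$, as in Whitehead's factorization. If $a=1$, they compose to the identity. On the last subinterval, use $v=0$ and $\dot\xi=(n_0+1)(\ln a)\beta\xi$. The whole window then acts as
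$$X\mapsto aX+O(\tau)|X|. \tag{9}$$

We now remove the derivatives of $\rho$ from the gains, using a scalar register $q$. Let $G(t,\bar\rho)$ be the gain $W$ or $U$ on one subinterval. Approximation by trigonometric polynomials shows that $G$ is uniformly as close as we wish to a sum
$$\sum_{l=1}^{N_2}G_l(t,b_l^\top\bar\rho),$$
with constant vectors $b_l=(b_{l0},\dots,b_{l,2n-1})$ and bounded Lipschitz functions $G_l$.

Cut the subinterval into a multiple of $N_2$ slots of length $\tau'$, labeled cyclically by $l$. On each third of a slot, let $\beta$ be a rescaled copy of one fixed bump, and do the following.

1. Use $\dot q=-\kappa_1\beta q$, which resets the register almost to zero.
2. Use $\dot q=\epsilon_1\sum_j(-1)^j\beta^{(j)}b_{lj}^\top\rho$. This adds $\epsilon_1\int\beta\,b_l^\top\bar\rho$ to $q$, and it uses only $\rho$.
3. Hold $q$, and use $N_2\tau'\beta\,G_l(t,q/\epsilon_1)$ in place of $G$.

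The gain is zero during the first two thirds. Given $\tau'$, choose $\epsilon_1\le1$ so small that the second third keeps $|q|\le7$ when it starts from $|q|\le1$. Then choose $\kappa_1$ so large that the first third takes $|q|\le8$ to $|q|\le\epsilon_1\tau'$.

Since $\bar\rho$ is uniformly Lipschitz, we have $q/\epsilon_1=b_l^\top\bar\rho+O(\tau')$ on the last third. The effect of a read is the integral of its gain against the unforced output. The effect of a write is the integral of its gain against the transition matrix times $B_0$. Both factors are uniformly Lipschitz and do not depend on the gain. The new integrals are therefore Riemann sums which converge, uniformly over $\mathcal P_\nu$, to those with the gain $\sum_lG_l$. A sufficiently accurate approximation, followed by a sufficiently small $\tau'$, preserves (9) for all initial values $|q|\le8$.

**Step 5: running the sequence from the clock.** Let $\varphi=(\arg\zeta)/\lambda$, and define the active sector
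$$\mathcal S=\{|\zeta|>3,\ 0<\varphi<3\tau\}\subset\mathcal R.$$
Outside $\mathcal S$, use the base controller. Inside $\mathcal S$, multiply $f_0$ and $h_0$ by
$$1-[|\zeta|-3]\,[\varphi/\tau]\,[3-\varphi/\tau].$$
On $\tau\le\varphi\le2\tau$, add the pulse terms of Step 4, with $\varphi$ as time and
$$a'=[|\zeta|-4],\qquad a=1-(1-a_0)[|\zeta|-5].$$
The pulse terms vanish for $|\zeta|\le4$. Wherever they are nonzero, the base controller is switched off completely.

Extend the register field of Step 4 by zero outside this window, multiply it by $[|\zeta|-3]\,[8-|q|]$, and add $-[|q|-7]q$. To keep the reset effective, omit the factor $[8-|q|]$ from the reset term. These changes do not affect (9) when $|\zeta|\ge4$.

Write $\ell=(\zeta,q)$ and $\|\ell\|=\max\{|\zeta|,|q|\}$. We have obtained an equation
$$\dot\ell=\Gamma(\rho,\ell,\sigma)$$
on the invariant set $\|\ell\|\le8$, together with equations for $\dot\xi$ and $v$ that are positively homogeneous in $\omega$. All these maps are locally Lipschitz. There is a constant $L$ such that
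$$|\dot X|\le L|X|,\qquad |v|+|\dot\xi|\le L|\omega|. \tag{10}$$

Put $c'=c\,\mathrm e^{-L_0T}/2$. We claim that, *for small $\tau$, we have $X\to0$ for every measurable $\sigma(t)\in[-1,1]$ that equals $\sigma_0(\theta)$ whenever $|\omega|\ge c'|X|>0$.*

Call a time *quiet* if $\zeta\notin\mathcal S$. After the first quiet time, each visit to $\mathcal S$ is a complete passage of duration $3\tau$, with $a$ and $a'$ constant. Successive passages start at least $\pi/\lambda$ apart. Each passage acts as in (9), because $|\dot X|\le L_0|X|$ outside the pulse window. For $|\zeta|\le4$, this bound holds throughout and $a=1$.

Shift a quiet time to $t=0$ and scale so that $|X(0)|=1$. Let $X^0$ be the base solution with the same initial state and parameter signal. Let $\pi(t)\le1$ be the product of the factors $a$ of the passages completed by time $t$. Between passages, $X/\pi$ solves the base equation, by homogeneity. Across a passage, it changes by a relative amount $O(\tau)$. The number of passages in $[0,T+3]$ is bounded independently of $\tau$. Gronwall's inequality gives
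$$X(t)/\pi(t)=X^0(t)+O(\tau)\qquad\text{at quiet times }t\le T+3. \tag{11}$$

If $X^0$ satisfies (A), then (11) gives a quiet time in $[c,T+3]$ with $|X|\le1/2$.

If $X^0$ satisfies (B), then (11) shows, for small $\tau$, that $|\omega|\ge c'|X|$ at all quiet times in $I$, and that (7) holds at those times. During passages, (8) ignores $\sigma$, so the clock behaves as if (7) held throughout. By Step 3, a passage with $a=a_0$ is completed during $[t_4,t_5]$. At its end,
$$|X|\le a_0\big(\mathrm e^{L_0T}+O(\tau)\big)\le1/2.$$

In both cases the norm is halved at a quiet time between $\min\{c,\Delta\}$ and $T+3$. Iteration and (10) prove the claim. We now fix $\tau$, and with it $\Gamma$ and $L$.

**Step 6: making the controller state converge.** The state $\ell$ does not tend to zero, so we represent it as a ratio. Let $\eta=(\xi,b,\tilde\ell)\in\mathbb R\times\mathbb R\times\mathbb R^3$, and set
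$$\bar b=\max\{|b|,\ \|\tilde\ell\|/8,\ \epsilon_2|\omega|\},\qquad \ell=\tilde\ell/\bar b,\qquad \sigma=[|\omega|/\bar b]\,\sigma_0(\theta),$$
with $\sigma=0$ when $\omega=0$. Keep the equations of Step 5 for $\dot\xi$ and $v$, and use
$$\dot b=-\kappa b+|\omega|,\qquad \dot{\tilde\ell}=-\kappa\tilde\ell+|\omega|\ell+\bar b\,\Gamma(\rho,\ell,\sigma). \tag{12}$$
All right-hand sides are positively homogeneous of degree one in $(\eta,w)$ and locally Lipschitz away from the origin. They define self-similar maps $f$ and $h$, and (10) still holds.

Let $|\omega|\le c_2|X|$. Choose
$$\kappa>\max\{\sup\|\Gamma\|,\ L+c_2/c'\}.$$
Then (12) shows that $X\to0$ implies $\eta\to0$. If $X(0)=0$, then $X\equiv0$ and we are done. Assume $X(0)\ne0$.

Integrate Lemma 2(a) against a bump on $[t-1,t]$ and use variation of constants. This bounds $|z(t)|$ by a constant times $\int_{t-1}^t(|w|+|v|)$. Together with (10), it gives
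$$\int_{t-1}^t|\omega|\ge c_1|X(t)|,$$
where $c_1>0$ does not depend on $\kappa$ or $\epsilon_2$. Also, $|X(t')|\le\mathrm e^{L(t-t')}|X(t)|$ for $t'\le t$. Solving the equation for $b$ now gives, for all large $t$,
$$\tfrac12c_1\mathrm e^{-\kappa}|X|\le b\le c'|X|.$$

Take $\epsilon_2=c_1\mathrm e^{-\kappa}/(2c_2)$. Then, for large $t$, we have $\bar b=\max\{b,\|\tilde\ell\|/8\}$, and $\ell^*=\tilde\ell/b$ satisfies
$$\dot\ell^*=\frac{|\omega|}b(\ell-\ell^*)+\frac{\bar b}b\,\Gamma(\rho,\ell,\sigma).$$
On a component of $\ell$ with modulus 8, the field $\Gamma$ points inward with relative rate at least 1. Hence the upper derivative of $\|\ell^*\|$ is at most $-\|\ell^*\|$ whenever $\|\ell^*\|\ge8$.

After a finite time, therefore, $\bar b=b$, $\ell=\ell^*$ and $\dot\ell=\Gamma$. Since $b\le c'|X|$, the signal $\sigma$ meets the condition of Step 5. Thus $X\to0$, and then $\eta\to0$. ∎

### C. Storing the controller in the plant

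We will store $\eta$ in $y_1$. By (5), $y_1$ must be small, so that it does not disturb $z$. Yet the stored value must be insensitive to $d_1$. Both requirements are met by a tightly wound surface, which stays near the origin while distances along it are large.

**Lemma 4.** *For every $\epsilon>0$ there is a map $\Psi(\hat w,\eta,e)\in\mathbb R^7$, defined on $\mathbb R^{p-7}\times\mathbb R^5\times\mathbb R^2$, with the following properties.*

*(a) $\Psi$ is self-similar, and $(\hat w,\eta,e)\mapsto(\hat w,\Psi)$ is a smooth diffeomorphism of $\mathbb R^p\setminus\{0\}$.*

*(b) On $e=0$, away from the origin, $|\Psi|\le\epsilon|(\hat w,\eta)|$ and $\|(D_\eta\Psi)^+\|\le\epsilon$.*

*Proof.* Write $J=D_\eta\Psi$, $J_e=D_e\Psi$ and $\varrho=|(\hat w,\eta)|$. Let $\chi$ be a smooth cutoff that equals 1 near 0 and vanishes on $[1,\infty)$. Start from $\Psi=(\epsilon\eta/2,e)$. We describe a modification that preserves (a).

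First, precompose $\Psi$ with
$$\eta\mapsto\eta-\chi\big(|e|/(\delta\varrho)\big)\,(J^+J_e)\big|_{e=0}\,e .$$
The added term has $\eta$-derivative $O(\delta)$, uniformly by scaling. For small $\delta$, the contraction principle shows that this substitution is a diffeomorphism. It fixes $e=0$ and makes $J_e$ orthogonal to $J$ there.

Next, let $E=(J_e^\top J_e)^{-1/2}$, evaluated at $e=0$. Let $\phi$ be one of the six functions $\eta_1/\varrho,\dots,\eta_5/\varrho,\ln\varrho$. For a fixed $M>0$ and a large integer $N$, precompose with
$$e\mapsto e+\chi(|e|/\varrho)\,\frac{M\varrho}N\,E\begin{bmatrix}\cos N\phi\\ \sin N\phi\end{bmatrix}.$$
The added term has $e$-derivative $O(1/N)$, so this is again a diffeomorphism. It commutes with multiplication by $\Lambda$, because $N\ln\Lambda\in2\pi\mathbb Z$. Both substitutions are the identity near points with $\varrho=0$ and $e\ne0$.

On $e=0$, the value of $\Psi$ changes by $O(\varrho/N)$. The columns of $J_eE$ are orthonormal and orthogonal to $J$. Hence, for $k\in\mathbb R^5$,
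$$|J_{\rm new}k|^2=|Jk|^2+M^2(\varrho\,D_\eta\phi\,k)^2+O(1/N)|k|^2 .$$

Apply this modification for each of the six functions in turn, each time with $N$ large enough. The identity
$$k=\varrho\,D_\eta(\eta/\varrho)k+(\eta/\varrho)\,\varrho\,D_\eta(\ln\varrho)k$$
gives $\sum_\phi(\varrho\,D_\eta\phi\,k)^2\ge|k|^2/2$. The final map thus satisfies $|Jk|^2\ge(M^2/2-1)|k|^2$ and $|\Psi|\le\epsilon\varrho$ on $e=0$. Taking $M^2/2-1\ge\epsilon^{-2}$ proves (b). ∎

*Proof of Theorem 1.* Take $f,h$ from Lemma 3. From now on, let $X=(z,\eta)$, and write (6) as $\dot X=\mathcal F$. Take $\Psi$ from Lemma 4, with $\epsilon\le1$ to be fixed below. Choose $\delta\in(0,1]$ such that $\delta\|D_{\hat w}\Psi\|\le1$ everywhere.

Given $(\rho,y)$, define $(\eta,e)$ by
$$y_1=\Psi(\delta w,\eta,e).$$
Let $P=I-JJ^+$, and use the static law
$$v=h(\rho,\eta,w),\qquad u_1=Jf(\rho,\eta,w)-\mu PJ_e\,e, \tag{13}$$
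where $\mu\ge1$ is a gain and $J,J_e,P$ are evaluated at $(\delta w,\eta,e)$. This is a self-similar feedback $u=k(\rho,y)$.

*Bounds that are uniform in $\mu$.* Where $y\ne0$, equations (5) and (13) give
$$J\dot\eta+J_e\dot e=Jf-\mu PJ_ee+d_1-\delta D_{\hat w}\Psi\,\dot w .$$
The matrices $J$ and $PJ_e$ have uniformly bounded left inverses, by Lemma 4(a) and scaling. Also, $|d_1|+|\dot z|+|\dot w|$ is at most a constant times $|X|+|e|$. Applying $P$ and then $J^+$, we obtain
$$|\dot e+\mu e|\le c_3(|X|+|e|),\qquad |\dot X|\le c_3(|X|+\mu|e|), \tag{14}$$
with $c_3$ independent of $\mu$. On the set of times where $y=0$, the functions $\eta$ and $e$ vanish, and so do their derivatives almost everywhere. Thus (14) holds almost everywhere.

For $\mu\ge2c_3$, the quantity $\mathcal W=|X|+2c_3|e|$ satisfies $\dot{\mathcal W}\le c_4\mathcal W$, with $c_4=c_3+2c_3^2$. Moreover,
$$|e(t)|\le\mathrm e^{-\mu t/2}|e(0)|+\frac{2c_3}\mu\,\mathrm e^{c_4t}\,\mathcal W(0). \tag{15}$$

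*The limit $\mu\to\infty$.* Fix $T>1$. Consider solutions with gains $\mu_j\to\infty$, signals $\rho_j\in\mathcal P_\nu$ and $1\le\mathcal W_j(0)\le\Lambda$. By (14) and (15), $X_j$ and $y_{1,j}$ are uniformly Lipschitz on $[1,T]$, and $e_j\to0$ there.

Pass to a subsequence on which $\rho_j\to\rho$ in $\mathcal P_\nu$, $X_j\to X$ uniformly on $[1,T]$, and $\dot y_{1,j}$ converges weakly. In the limit, $y_1=\Psi(\delta w,\eta,0)$, and the equation for $z$ in (5) holds with $v=h$.

Since $J^+P=0$, each solution satisfies $J^+(\dot y_1-d_1)=f$ wherever $y\neq0$. On the open set of times where the limit has $(w,\eta)\ne0$, the matrices $J^+$ converge locally uniformly. The identity therefore passes to the limit, where it reads
$$\dot\eta=f+J^+\big(d_1-\delta D_{\hat w}\Psi\,\dot w\big).$$
At almost every other time, $\dot\eta=0=f$. By Lemma 4(b),
$$|y_1|\le\epsilon(|w|+|\eta|),\qquad |\dot\eta-f|\le\epsilon(|d_1|+|\dot w|).$$
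Consequently $|\dot X-\mathcal F|\le c_5\epsilon|X|$. Here $c_5$ depends on the plant, $\nu$ and $h$, but not on $\Psi$, $\delta$ or $\epsilon$.

Fix $\epsilon$ so small that the last assertion of Lemma 1 applies to such curves. This fixes $\Psi$, $\delta$ and $c_4$. Since $|X(1)|\le\Lambda\mathrm e^{c_4}$, we can then fix $T$ so that every limit satisfies $|X(T)|\le1/4$.

It follows that, for all large $\mu$, every solution satisfies $\mathcal W(T)\le\mathcal W(0)/2$. Otherwise, rescaling the offending solutions by powers of $\Lambda$ would give a limit with $|X(T)|\ge1/2$. Fix such a $\mu$. Since $\mathcal W$ is comparable to $|x|$ and $\mathcal P_\nu$ is shift invariant, all closed-loop solutions tend to zero.

*A polynomial gain.* The matrix $k(\rho,y)y^\top/|y|^2$ is unchanged when $y$ is multiplied by $\Lambda$. It is thus a continuous function of $(\rho,\vartheta(y))$ on a compact set. Approximate it uniformly by a polynomial $K$. By Lemma 1, a close enough approximation makes (1), (2) uniformly exponentially stable.

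*Dissipativity.* Apply Lemma 1 to the closed loop (1), (2). For an arbitrary input $u$, we have $\dot x-\mathcal F=B(u-Ky)$. The integrand in (4) is therefore at most
$$-\tfrac12|x|^2+(u-Ky)^\top R\,(u-Ky),\qquad R=\tfrac12c^2\max_\Omega\|B\|^2\,I .$$
Expanding the square, as in [9], gives (3) with $S=-K^\top R$ and $Q=K^\top RK$. ∎

### D. Genericity

**Theorem 2.** *Let $n\ge m\ge2r+9$ and $p\ge r+8$, and let $(A,B,C)$ be any rational plant without poles on $\Omega$. For all constant matrices $(A',B',C')$ outside a semialgebraic set of positive codimension, the plant $(A+A',B+B',C+C')$, restricted to its first $r+8$ outputs, satisfies Assumption 1. The conclusions of Theorem 1 then hold for every $\nu>0$, with only these outputs used in (2).*

*Proof.* We may take $p=r+8$. We use the fact that the dimension of a semialgebraic set is at most the dimension of its base plus that of its largest fiber, and that projection does not increase dimension.

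(i) For fixed $\rho$, the matrices $C'$ for which $C+C'$ loses row rank have codimension $n-p+1>r$. So, generically, $C+C'$ has full row rank on all of $\Omega$. For such a $C'$ and fixed $\rho$, the product $(C_1+C_1')(B+B')$ ranges over all $7\times m$ matrices as $B'$ varies. It loses rank in codimension $m-6>r$.

(iii) A nonzero left null vector $(\psi,\psi')$ must have $\psi\ne0$, since $C+C'$ has full row rank. Given $\rho$, $s$, $C'$ and this vector, the null equations are $n+m$ independent affine conditions on $(A',B')$. The normalized vector and $(\rho,s)$ vary in dimension $n+p+r$, which is less than $n+m$.

(ii) Suppose that the first triple violates Definition 1. Let $x_j,\rho_j,u_j$ be the Taylor coefficients of a violating trajectory, scaled so that $|x_0|=1$. Let $k\ge1$ be the first index for which $x_k\in\operatorname{span}(x_0,\dots,x_{k-1})$. Then $k\le n$. The data
$$x_0,\dots,x_k,\qquad \rho_0,\dots,\rho_{k-1},\qquad u_0,\dots,u_{k-1}$$
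vary in a set of dimension at most
$$(nk-1)+k+rk+7k=(n+p)k-1 .$$

Fix these data and $B'$. The coefficients of $t^0,\dots,t^{k-1}$ in the output prescribe $C'x_0,\dots,C'x_{k-1}$. Once $C'$ is chosen, $F$ is determined, and the same coefficients of the state equation prescribe $A'x_0,\dots,A'x_{k-1}$. Since $x_0,\dots,x_{k-1}$ are independent, these are $(p+n)k$ independent conditions. The exceptional perturbations thus have positive codimension.

The second triple is treated in the same way, with $B'$ and $C'$ exchanged, using $m\ge r+8$. ∎

**Remark 1.** The exceptional conditions are also semialgebraic in the coefficients of the plant. Hence, in these dimensions, Theorem 1 applies to an open dense set of full measure among affine plants, and among polynomial plants of any fixed degree.

## IV. $\mathcal L_2$-gain Performance

We now add a disturbance $d$ and a controlled output $y_c$:
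$$\dot x=Ax+Bu+B_dd,\qquad y=Cx+Dd,\qquad y_c=A_cx+B_cu+D_cd . \tag{16}$$
All matrices are rational in $\rho$ and have no poles on $\Omega$. The disturbance corrupts both the measurement and the scheduling variable $\vartheta(y)$.

**Theorem 3.** *Let Assumption 1 hold, let $\nu>0$, and let $K$ be given by Theorem 1. There are finite $\gamma_1,\gamma_2$ such that the closed loop (2), (16) satisfies*
$$\|y_c\|_2\le\gamma_1\|d\|_2+\gamma_2|x(0)|$$
*for all $d\in\mathcal L_2$ and all $\rho\in\mathcal P_\nu$.*

*Proof.* Let $\mathcal F$ be the undisturbed closed-loop field. Since (2) is globally Lipschitz in $y$, there is a constant $c_6$ such that
$$|\dot x-\mathcal F|\le c_6|d|,\qquad |y_c|\le c_6(|x|+|d|).$$
Inequality (4) and Young's inequality give
$$\|x\|_2^2\le2c|x(0)|^2+c^2c_6^2\|d\|_2^2,$$
and the claim follows. ∎

## V. Examples

### A. Example 1: more than $r$ channels are needed

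Let $p\le r$ and $\Omega=[-1,1]^r$. Take
$$A=\operatorname{diag}(1,-I),\qquad C(\rho)=(\rho_1,\dots,\rho_p)^\top\mathbf e_1^\top .$$
For small $A'$, the matrix $A+A'$ has a real unstable eigenvector $x_*$ near $\mathbf e_1$, with first entry 1. For small $C'$, the constant parameter with $(\rho_1,\dots,\rho_p)=-C'x_*$ lies in $\Omega$ and makes this mode unobservable. No output feedback can then stabilize the plant.

Transposition gives the same conclusion for $m\le r$. So generic stabilizability, in the sense of Theorem 2, requires $m,p\ge r+1$. The output count in Theorem 2 is optimal up to the additive constant 7, and the input count is optimal in order of growth.

### B. Example 2: the derivative bound cannot be removed

Let $r=1$, $\Omega=[0,1]$, $n>m\ge11$ and $p=9$. Take $B$ and $C$ constant and
$$A(\rho)=I+\sum_{j=1}^{n^2}\Big(\rho^j-\frac1{j+1}\Big)E_j,$$
where the $E_j$ form a basis of $\mathbb R^{n\times n}$. The mean of this curve is $I$, and the curve lies in no affine hyperplane. So $I$ is an interior point of its convex hull. By Theorem 2, a small constant perturbation gives a plant that satisfies Assumption 1 and still has this property.

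For that plant, choose periodic piecewise constant signals, with periods tending to zero, along which the state matrix has mean $I$. Suppose that a continuous static feedback gave one exponential estimate for all these signals. The solutions from a fixed initial state would then be uniformly Lipschitz, and a subsequence would converge locally uniformly. For a vector $\psi\ne0$ that annihilates the input matrix, the limit satisfies $\psi^\top\dot x=\psi^\top x$. This contradicts the estimate when $\psi^\top x(0)\neq0$.

### C. Example 3: dynamic stabilizability is not enough

Let $N\ge10$. The Lie algebra $\mathfrak{so}(N)$ is generated by two elements $S_1,S_2$ [15]. Take $r=4$, $\Omega=[0,2]^4$ and $\mathcal A=-I+\rho_3S_1+\rho_4S_2$. Consider
$$\dot x_1=\mathcal Ax_1+a\rho_1x_2,\qquad \dot x_2=\mathcal Ax_2+\rho_2(ax_1+u_2),\qquad \dot x_3=u_1,\qquad y=(x_3,\rho_1x_2),$$
with $x_1,x_2\in\mathbb R^N$ and $x_3\in\mathbb R^{N-2}$. This plant has $m=p=2N-2$. It satisfies Assumption 1(i) and the dimension bounds of Theorem 2.

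The linear dynamic controller
$$\dot{\hat x}=\mathcal A\hat x+a\rho_1x_2,\qquad u_2=-a\hat x,\qquad u_1=-x_3$$
stabilizes it under arbitrary parameter variation. Indeed, in the variables $(x_1-\hat x,x_2,x_1,x_3)$, the closed loop is a cascade of blocks that contract the Euclidean norm at unit rate.

Nevertheless, *for large $a$ and $\nu$, no continuous feedback $u=k(\rho,y)$ that is globally Lipschitz in $y$, uniformly in $\rho$, stabilizes this plant on $\mathcal P_\nu$.*

To prove this, fix a bump $\beta\le2$ on $[0,1]$, and let $l=\dim SO(N)$. By Krener's accessibility theorem [16], some product map
$$(t_1,\dots,t_l)\mapsto\mathrm e^{t_lS_{i_l}}\cdots\mathrm e^{t_1S_{i_1}}$$
is a diffeomorphism from an open subset of $(0,1)^l$ onto a neighborhood of a rotation $R_0$. Each rotation in that neighborhood is thus produced, continuously, by $l$ successive pulses $t_j\beta$ in $\rho_3$ or $\rho_4$.

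A *cycle* consists of these $l$ pulses, then a pulse $\rho_1=\beta$, then a pulse $\rho_2=\beta$. The parameters not mentioned are zero. Let $(c_1,c_2)$ be an eigenvector of $\begin{bmatrix}1&a\\ a&1+a^2\end{bmatrix}$ for its largest eigenvalue, which is at least $1+a^2$. Put $\pi=c_1x_1+c_2x_2$.

Suppose $\pi\ne0$ at the start of a cycle, and let $\hat\pi=\pi/|\pi|$. For each unit vector $e\perp\pi$, use the rotation
$$R_e=R_0\exp\big(\delta(e\hat\pi^\top-\hat\pi e^\top)\big),$$
where $\delta>0$ is small and does not depend on $\pi$ or $a$. Then $|R_e\pi-R_{-e}\pi|=2|\pi|\sin\delta$.

The value of $x_3$ just before the last pulse is a continuous function from the sphere $S^{N-2}$ of vectors $e$ to $\mathbb R^{N-2}$. By the Borsuk–Ulam theorem, it agrees for some pair $\pm e$. During the last pulse, $y=(x_3,0)$, so these two runs receive the same input. Before that pulse, the input does not affect $(x_1,x_2)$.

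The difference of the two runs in $(x_1,x_2)$ therefore evolves as if there were no control. One of them ends the cycle with $|\pi|$ multiplied by at least
$$(1+a^2)\,\mathrm e^{-l-2}\sin\delta,$$
which exceeds 2 for large $a$. Repeating this choice produces an unbounded solution. Its parameter signal consists of translates of $\beta$ with amplitudes in $[0,1]$, so it belongs to $\mathcal P_\nu$ for a $\nu$ that does not depend on the feedback.

## VI. Conclusion

Scheduling a static gain on the output, as well as on the parameter, removes the restriction on plant order that limits linear GS-SOF. A generic rational LPV plant with $n\ge m\ge2r+9$ and $p\ge r+8$ admits such a gain for any prescribed bound on the first $2n$ parameter derivatives. The resulting loop is exponentially stable, has a QSR-dissipativity certificate and has a finite $\mathcal L_2$-gain. The examples show that the number of channels must grow with $r$, that some restriction on the parameter variation is needed, and that some nongeneric LPV plants do need controller memory.

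The construction uses several widely separated time scales, and we do not propose it as a numerical design method. The exact channel thresholds, the smallest number of derivatives that must be bounded, and the attainable $\mathcal L_2$-gain remain open.

## References

[1] J. Löfberg, "Static output-feedback stabilization is NP-hard," arXiv:2609.16886, 2026.

[2] A. A. Ahmadi, A. Chaudhry, I. Narang, and Y. Tang, "Complexity of output feedback stabilization," arXiv:2609.20636, 2026.

[3] C. I. Byrnes and B. D. O. Anderson, "Output feedback and generic stabilizability," *SIAM J. Control Optim.*, vol. 22, pp. 362–380, 1984.

[4] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999, pp. 75–78.

[5] P. T. Kabamba, "Control of linear systems using generalized sampled-data hold functions," *IEEE Trans. Autom. Control*, vol. 32, 1987.

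[6] Z. Artstein, "Examples of stabilization with hybrid feedback," in *Hybrid Systems III*. Springer, 1996.

[7] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

[8] V. V. Viana, D. de S. Madeira, and T. Alves Lima, "Dissipativity-based $\mathcal L_2$ gain-scheduled static output feedback design for rational LPV systems," arXiv:2107.01165, 2021.

[9] D. de S. Madeira, "Necessary and sufficient dissipativity-based conditions for feedback stabilization," *IEEE Trans. Autom. Control*, doi:10.1109/TAC.2021.3074850, 2021.

[10] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[11] L. M. Silverman and H. E. Meadows, "Controllability and observability in time-variable linear systems," *SIAM J. Control*, vol. 5, 1967.

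[12] R. Bowen and P. Walters, "Expansive one-parameter flows," *J. Differential Equations*, vol. 12, 1972.

[13] J. Nash, "$C^1$ isometric imbeddings," *Ann. of Math.*, vol. 60, 1954.

[14] J.-P. Gauthier and I. Kupka, "Observability for systems with more outputs than inputs and asymptotic observers," *Math. Z.*, vol. 223, 1996.

[15] M. Kuranishi, "On everywhere dense imbedding of free groups in Lie groups," *Nagoya Math. J.*, vol. 2, 1951.

[16] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.
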